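# Lifted Covers in 0-1 Mixed Integer Programming: Lifting Order and Superlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the facets of the mixed 0-1 knapsack polytope obtained from a minimal cover by sequentially lifting first the 0-1 variables and then, from their upper bounds, the continuous variables. The ratio of a continuous variable is its coefficient in the facet divided by its coefficient in the knapsack constraint. All nonzero ratios are known to be equal when every up-lifting of a 0-1 variable precedes every down-lifting. We show that for other orders the outcome is governed by the number $r$ of rounds of up-lifting. For $r=2$, which includes the usual up–down–up order, superlinearity can fail, but there are at most two distinct nonzero ratios. For $r=3$, every nonzero nondecreasing sequence of nonnegative rational ratios occurs, up to a common positive factor. Finally, with $m$ 0-1 variables, $m$ large and $3\le r\le m/\log^3 m$, the maximum number of distinct ratios is $(m/r)^{\Theta(r)}$.

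## 1 Introduction

Sequential lifting turns a minimal cover inequality into a facet of the 0-1 knapsack polytope, see Balas [1] and Wolsey [13,14]. These facets have been used as cuts since the work of Crowder, Johnson and Padberg [5]. Richard, de Farias and Nemhauser [11,12] showed how to extend them to constraints with bounded continuous variables. Their general algorithm is pseudo-polynomial, but it reduces to a closed formula for the inequalities that they call superlinear. They proved that a lifted cover is superlinear if all variables fixed at 0 are lifted before any variable fixed at 1 [11, Theorem 9].

This restriction on the order excludes the sequence of Gu, Nemhauser and Savelsbergh [8], which up-lifts the fractional variables, then down-lifts, and then up-lifts the remaining variables. In this paper we ask how much of superlinearity survives when the order of the 0-1 variables is changed.

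We know of no earlier treatment of this question. In the pure 0-1 case, Gu [7] showed that alternating up- and down-lifting can produce exponentially large coefficients, and Chen and Dai [4] used his example to prove that computing a lifted cover is NP-hard. For a constraint with $m$ unbounded integer variables, Dash, Günlük and Wolsey [6] proved that a facet has at most $2^m-m$ distinct nonzero ratios, and gave an example with more than one. These results do not say which ratios arise from covers.

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, and let $a_j$, $b_j$ and $d$ be positive integers with $a_j\le d$. We write the mixed 0-1 knapsack polytope as

$$PS=conv\Big\{(x,y)\in\{0,1\}^m\times[0,1]^n \;\Big|\; \sum_{j\in M}a_jx_j+\sum_{j\in N}b_jy_j\le d+\sum_{j\in N}b_j\Big\}.$$

Fixing every $y_j$ at 1 gives the 0-1 knapsack polytope $P$ with capacity $d$. For a vector $v$ and an index set $X$, we write $v(X)=\sum_{j\in X}v_j$. Logarithms are to base 2.

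In Sect. 2 we define rounds and recall how continuous variables are lifted. In Sect. 3 we prove a weakened form of superlinearity for two rounds (Theorem 1), and deduce that two values of the lifting function suffice and that at most two nonzero ratios occur (Theorem 2). In Sect. 4 we show that three rounds impose no restriction on the ratios, up to scaling, other than monotonicity (Theorem 3). In Sect. 5 we estimate the maximum number of ratios in terms of the numbers of 0-1 variables and rounds (Theorem 4). Section 6 lists some open questions.

## 2 Lifted Covers and Their Lifting Functions

Let $(C,U,D)$ be a partition of $M$, where $|C|\ge2$ and $C$ is a minimal cover for the capacity $d-a(D)$. Starting from $\sum_{j\in C}x_j\le|C|-1$, we lift the members of $U\cup D$ in a given order. At each stage we have a set $M'$ of free variables, a capacity $d'$ and an inequality $\sum_{j\in M'}\alpha_jx_j\le\delta'$. We call $a(X)$ the *weight* and $\alpha(X)$ the *value* of a set $X$, and let

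$$z'(t)=\max\{\alpha(X)\mid X\subseteq M',\ a(X)\le t\}.$$

*Up-lifting* $j\in U$ requires $a_j\le d'$ and gives $\alpha_j=\delta'-z'(d'-a_j)$. *Down-lifting* $j\in D$ gives $\alpha_j=z'(d'+a_j)-\delta'$, and then increases $d'$ by $a_j$ and $\delta'$ by $\alpha_j$. At every stage $z'(d')=\delta'$. The final inequality

$$\sum_{j\in M}\alpha_jx_j\le\delta \tag{1}$$

has nonnegative integer coefficients and is a facet of $P$ [13,14]. We call it a *lifted cover*, and write $z$ for the final function $z'$.

**Definition 1.** *A round is a maximal block of consecutive up-liftings in the lifting order.*

For integers $w\ge1$ and $s\ge0$, let

$$\Lambda(w)=\min\{a(X)-d\mid X\subseteq M,\ \alpha(X)=\delta+w\},\qquad \phi(s)=z(d+s)-\delta,$$

where $\min\emptyset=\infty$. Validity of (1) gives $\Lambda(w)\ge1$, and the set $C\cup D$ shows that $\Lambda(1)$ is finite. Let $w^*$ be the largest minimizer of $\Lambda$. As in [11], (1) is *superlinear* if $w^*\Lambda(w)\ge w\Lambda(w^*)$ for all $w\ge w^*$.

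Lifting $y_1,\dots,y_n$ from 1, in this order, yields a facet

$$\sum_{j\in M}\alpha_jx_j+\sum_{j\in N}\beta_jy_j\le\delta+\sum_{j\in N}\beta_j \tag{2}$$

of $PS$. We call $\theta_q=\beta_q/b_q$ the *ratio* of $y_q$. Put $T_q=b_1+\dots+b_q$ and $G_q=\beta_1+\dots+\beta_q$, with $T_0=G_0=\theta_0=0$. Theorem 5 of [11] states that

$$\theta_q=\max\Big(\{\theta_{q-1}\}\cup\Big\{\frac{w-G_{q-1}}{\Lambda(w)-T_{q-1}}\;\Big|\;w\ge1,\ T_{q-1}<\Lambda(w)\le T_q\Big\}\Big). \tag{3}$$

In our constructions we evaluate (3) through the following lemma.

**Lemma 1.** *Let $g$ be convex and nondecreasing on $[0,T_n]$ with $g(0)=0$. Assume that $\phi(s)\le g(s)$ for $s=0,\dots,T_n$, with equality at $T_1,\dots,T_n$. Then $\beta_q=g(T_q)-g(T_{q-1})$ for all $q\in N$.*

*Proof.* We use induction on $q$. Let $\kappa$ be the slope of the chord of $g$ over $[T_{q-1},T_q]$. Then $G_{q-1}=g(T_{q-1})$ and $0\le\theta_{q-1}\le\kappa$. Every $w$ occurring in (3) satisfies

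$$w\le\phi(\Lambda(w))\le g(\Lambda(w))\le G_{q-1}+\kappa(\Lambda(w)-T_{q-1}),$$

so $\theta_q\le\kappa$. This suffices if $\kappa=0$. Otherwise $w=\phi(T_q)=g(T_q)$ exceeds $g(s)$ for every $s<T_q$. Hence $\Lambda(w)=T_q$, and this $w$ gives $\theta_q=\kappa$. □

The next example shows that the restriction on the order in [11, Theorem 9] cannot be dropped.

*Example 1.* Consider the constraint

$$3x_1+3x_2+3x_3+5x_4+5x_5+4x_6+9x_7+2y_1+y_2\le13,$$

for which $d=10$. Let $C=\{1,2,3\}$ and $D=\{6\}$. Up-lifting $x_4$ and $x_5$, down-lifting $x_6$ and up-lifting $x_7$ gives

$$x_1+x_2+x_3+2x_4+2x_5+2x_6+4x_7\le4 .$$

We have $\Lambda(1)=2$ and $\Lambda(2)=3$, attained by $\{1,7\}$ and $\{6,7\}$, and all other values of $\Lambda$ are larger. This lifted cover has two rounds and is not superlinear. By (3),

$$x_1+x_2+x_3+2x_4+2x_5+2x_6+4x_7+y_1+y_2\le6$$

is a facet of $PS$. Its ratios are $\frac12$ and $1$. □

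## 3 Lifted Covers with Two Rounds

In Example 1 superlinearity fails at $w=2$. We show that with two rounds the deficit $w\Lambda(1)-\Lambda(w)$, when positive, never exceeds its value at $w=2$.

**Theorem 1.** *If (1) has at most two rounds, then for all $w\ge2$,*

$$\Lambda(w)\ge\min\{2\Lambda(1),\Lambda(2)\}+(w-2)\Lambda(1).$$

### 3.1 An Exchange Argument

We first dispose of the down-liftings that precede the first round. Suppose that $j$ is down-lifted in a minimal cover inequality with excess $e=a(C)-d'$. If $a_j<e$, then $\alpha_j=0$ and $C$ is still a minimal cover. If $a_j\ge e$, then $\alpha_j=1$ and $C\cup\{j\}$ is a minimal cover. We add the variables of the second kind to $C$. Those of the first kind can be ignored, since removing them from a set lowers its weight and keeps its value.

We may therefore assume that the variables are ordered in blocks $C,U_1,D_1,U_2,D_2$, where the last four may be empty.

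Let $\lambda=\Lambda(1)$ and define the *cost* of $j$ as $\gamma_j=a_j-\lambda\alpha_j$. At each stage let $\eta'=d'-\lambda\delta'$, and let $\eta_0$ be its value at the start of $U_1$. Up-lifting does not change $\eta'$, and down-lifting $j$ adds $\gamma_j$ to it. At every stage,

$$X\subseteq M',\quad\alpha(X)=\delta'+1\quad\Longrightarrow\quad\gamma(X)\ge\eta'. \tag{4}$$

Indeed, adding to $X$ the variables that are still fixed at 1 gives a set of value $\delta+1$, so $a(X)\ge d'+\lambda$. Since $C$ is minimal, we also have

$$\gamma(C\setminus\{i\})\le\eta_0\qquad\forall i\in C. \tag{5}$$

**Lemma 2.** *We have $\gamma_i\ge0$ for $i\in C$. If $j\in U_1$, $Y\subseteq C$ and $|Y|=\alpha_j-1$, then $\gamma(Y)\le\gamma_j$.*

*Proof.* The first claim follows from (5) and from (4) with $X=C$. For the second, note that $\alpha_j<|C|$. Choose $i\in C\setminus Y$ and let $Z=C\setminus(Y\cup\{i\})$. The set $Z\cup\{j\}$ has value $|C|$. By (4) and (5), $\gamma(Z)+\gamma_j\ge\eta_0\ge\gamma(Z)+\gamma(Y)$. □

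Next we divide a set into two while losing at most one unit of value. A *$(v,p)$-pair* consists of two sets $X_1,X_2$, not necessarily disjoint, with

$$\alpha(X_1)=p\qquad\text{and}\qquad\alpha(X_2)\in\{v-p,\ v-p-1\}.$$

Its cost is $\gamma(X_1)+\gamma(X_2)$.

**Lemma 3.** *Let $X\subseteq C\cup U_1\cup D_1$, and let $p$ be an integer with $\alpha(X\cap D_1)\le p\le\alpha(X)$. There is an $(\alpha(X),p)$-pair of subsets of $X\cup C$ with cost at most $\gamma(X)$.*

*Proof.* Choose an inclusionwise maximal $Q$ with $X\cap D_1\subseteq Q\subseteq X\setminus C$ and $\alpha(Q)\le p$. Let $p'=p-\alpha(Q)$ and $k=|X\cap C|$. If $p'\le k$, let $X_1$ consist of $Q$ and $p'$ members of $X\cap C$, and let $X_2=X\setminus X_1$.

Now assume that $p'>k$. Since $p\le\alpha(X)$, there is a $j\in(X\cap U_1)\setminus Q$. Maximality of $Q$ gives $p'<\alpha_j<|C|$. We can therefore choose $Y_1\subseteq C\setminus X$ with $|Y_1|=p'-k$, and extend it to a set $Y\subseteq C$ with $|Y|=\alpha_j-1$. Let

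$$X_1=Q\cup(X\cap C)\cup Y_1,\qquad X_2=\big(X\setminus(C\cup Q\cup\{j\})\big)\cup(Y\setminus Y_1).$$

These sets have values $p$ and $\alpha(X)-p-1$. Their cost is $\gamma(X)-\gamma_j+\gamma(Y)$, which is at most $\gamma(X)$ by Lemma 2. □

**Lemma 4.** *Let $j\in C\cup U_1\cup D_1\cup U_2$ with $\alpha_j\ge1$. There is a set $Y_j$ of variables preceding $j$ such that $\alpha(Y_j)\in\{\alpha_j-1,\alpha_j-2\}$ and $\gamma(Y_j)\le\gamma_j$.*

*Proof.* For $j\in C\cup U_1$ this is Lemma 2, with $Y_j=\emptyset$ when $j\in C$.

Let $j\in D_1$, and let primes refer to the stage just before $j$ is lifted. By the definition of $\alpha_j$, some $X\subseteq M'$ has value $\delta'+\alpha_j$ and weight at most $d'+a_j$. Thus $\gamma(X)\le\eta'+\gamma_j$. Since $\alpha(X\cap D_1)\le\delta'$, Lemma 3 gives the following.

> (A) For every integer $p$ with $\delta'<p\le\delta'+\alpha_j$, there is a $(\delta'+\alpha_j,p)$-pair of subsets of $M'$ with cost at most $\eta'+\gamma_j$.

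Take $p=\delta'+1$. By (4), $\gamma(X_1)\ge\eta'$. Hence $\gamma(X_2)\le\gamma_j$, and we can take $Y_j=X_2$.

To treat $U_2$, we claim that the following holds at every stage from the beginning to the end of $D_1$.

> (B) For every integer $p$ with $0\le p\le\delta'$, there is a $(\delta',p)$-pair of subsets of $M'$ with cost at most $\eta'$.

At the beginning of $D_1$, we partition a set $C\setminus\{i\}$ and use (5). Suppose that (B) holds just before $j\in D_1$ is lifted. For $p\le\delta'$, add $j$ to the second set of the pair given by (B). For $\delta'<p\le\delta'+\alpha_j$, use (A). This proves the claim.

Finally, let $j\in U_2$. The numbers $\delta'$ and $\eta'$ do not change during $U_2$, and $1\le\alpha_j\le\delta'$. Apply (B) at the end of $D_1$ with $p=\delta'+1-\alpha_j$. The set $X_1\cup\{j\}$ has value $\delta'+1$, so (4) gives

$$\gamma(X_1)+\gamma_j\ge\eta'\ge\gamma(X_1)+\gamma(X_2).$$

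Again we can take $Y_j=X_2$. □

*Proof of Theorem 1.* Let $f(w)=\Lambda(w)-\lambda w$. The least cost of a set of value $\delta+w$ is $f(w)+d-\lambda\delta$.

Let $w\ge3$ with $\Lambda(w)$ finite, and let $X$ attain $\Lambda(w)$. All members of $X$ have positive coefficients. Since $\alpha(D_2)\le\delta$, the first member $j$ of $X$ is not in $D_2$. The set $Y_j$ is disjoint from $X$, because its members precede $j$. Replacing $j$ by $Y_j$ therefore lowers the value by 1 or 2 and does not increase the cost. It follows that $f(w)\ge\min\{f(w-1),f(w-2)\}$.

By induction, $f(w)\ge\min\{f(1),f(2)\}=\min\{0,\Lambda(2)-2\lambda\}$, as required. □

### 3.2 Lifting the Continuous Variables

Theorem 1 makes all but two values of $\Lambda$ irrelevant.

**Theorem 2.** *Assume that (1) has at most two rounds.*

1. *Recursion (3) is unchanged if $w$ is restricted to $\{1,2\}$. Thus (2) can be computed from $\Lambda(1)$ and $\Lambda(2)$ in $O(n)$ arithmetic operations.*
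2. *The facet (2) has at most two distinct nonzero ratios.*
3. *Inequality (1) fails to be superlinear if and only if $\Lambda(1)<\Lambda(2)<2\Lambda(1)$.*

*Proof.* Let $\rho=\min\{\Lambda(1),\Lambda(2)/2\}$, and choose $\tilde w\in\{1,2\}$ with $\Lambda(\tilde w)=\rho\tilde w$. By Theorem 1, $\Lambda(w)\ge\rho w$ for all $w\ge1$.

Run the restricted recursion, and let $g$ be the piecewise linear function through the resulting points $(T_q,G_q)$. It is convex and $g(0)=0$, so $g(s)/s$ is nondecreasing. Suppose that $w\ge3$ and $\Lambda(w)\le T_n$. Then $\Lambda(\tilde w)<\Lambda(w)$, and the recursion ensures $g(\Lambda(\tilde w))\ge\tilde w$. Hence $g(\Lambda(w))\ge\Lambda(w)/\rho\ge w$. The term of $w$ in (3) is therefore at most the slope already chosen, and part 1 follows by induction on $q$.

By part 1, the ratio can increase only when $(T_{q-1},T_q]$ contains $\Lambda(1)$ or $\Lambda(2)$. This proves part 2.

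For part 3 we use Theorem 1 again. If $\Lambda(2)\ge2\Lambda(1)$, then $w^*=1$ and $\rho=\Lambda(1)$. If $\Lambda(2)\le\Lambda(1)$, then $w^*=2$ and $\rho=\Lambda(2)/2$. In both cases (1) is superlinear. In the remaining case $w^*=1$, and superlinearity fails at $w=2$. □

The bound $\Lambda(w)\ge\rho w$ also applies to the polyhedron of Marchand and Wolsey [10], defined by $\sum_j a_jx_j\le d+s$ with $s\ge0$. For a lifted cover with at most two rounds, it shows that the exact lifting of $s$ is

$$\sum_{j\in M}\alpha_jx_j\le\delta+\max\Big\{\frac1{\Lambda(1)},\frac2{\Lambda(2)}\Big\}\,s .$$

*Example 1 (continued).* The example attains the bound in part 2. It also shows that $\Lambda(2)$ is needed. Using the ratio $1/\Lambda(1)$ for both continuous variables would give $\sum_j\alpha_jx_j+y_1+\frac12y_2\le\frac{11}2$, which cuts off the feasible point with $x_6=x_7=1$ and all other variables at 0. □

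## 4 Lifted Covers with Three Rounds

One round gives at most one nonzero ratio and two rounds give at most two. With three rounds there is no bound at all.

**Theorem 3.** *Let $b_1,\dots,b_n$ be positive integers, and let $\beta_1,\dots,\beta_n$ be nonnegative integers with sum $G>0$ and*

$$\frac{\beta_1}{b_1}\le\dots\le\frac{\beta_n}{b_n}.$$

*There is a 0-1 knapsack with at most $5G+4$ variables, and a lifted cover for it with three rounds, such that the lifting coefficients in (2) are exactly $\beta_1,\dots,\beta_n$.*

By (3), the monotonicity condition is necessary.

We build lifted covers by appending new variables, which we call *items*, to the end of the order. Appending a down-lifted item adds its weight to the capacity. Note also that multiplying all weights and the capacity by a positive integer does not change (1).

**Definition 2.** *A positive integer $w$ is a jump of a lifted cover if $w=z(\tau)-z(\tau-1)$ for some integer $\tau$ with $1\le\tau<d/2$.*

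One additional round copies jumps to prescribed positions in $\phi$.

**Lemma 5.** *Let $w_1,\dots,w_p$ be jumps of a lifted cover, and let $\sigma_1,\dots,\sigma_p$ and $W$ be positive integers with $\sigma_i\le W$. By scaling and then up-lifting $p$ new items, we can obtain a lifted cover in which all weights exceed $W$ and*

$$\phi(s)=\max\big(\{0\}\cup\{w_i\mid\sigma_i\le s\}\big)\qquad\text{for }0\le s\le W.$$

*Proof.* Let $z$, $d$ and the positions $\tau_i$ of the jumps refer to the given knapsack. Scale by $\Gamma=W+1$ and up-lift items of weights $\Gamma(d-\tau_i)+\sigma_i$. These weights lie between $\Gamma$ and $\Gamma d$. Any two new items together weigh more than $\Gamma(d+1)$. Hence item $i$ receives the coefficient $\delta-z(\tau_i-1)$.

Consider the capacity $\Gamma d+s$ with $0\le s\le W$. Without a new item, the best value is $\delta$. With item $i$, the remaining capacity is $\Gamma\tau_i+s-\sigma_i$. The best value is then $\delta+w_i$ if $s\ge\sigma_i$, and $\delta$ otherwise. □

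It remains to create jumps. Theorem 3 needs only the case $\ell=1$ of the next lemma, and the general case is used in Sect. 5. Step 1 of the proof adapts Gu's idea of enlarging coefficients by alternation [7], see also [4].

**Lemma 6.** *Let $B\ge2$ and $\ell\ge1$ be integers. Let $0<w_1<\dots<w_p\le B^\ell/2$ be integers whose differences $w_{i+1}-w_i$ are nondecreasing. There is a lifted cover with $\ell+1$ rounds and $\ell B+2p+4$ variables of which every $w_i$ is a jump.*

*Proof.* Let $c=B^\ell$ and $H=6pc$. A *light* item of size $v$ has weight $v$, and a *heavy* item of size $v$ has weight $H+v$. We check along the way that every item receives its size as its coefficient. The right-hand side will never exceed $(4p+1)c<H$.

*Step 1.* The cover consists of one heavy and $B$ light items, all of size 1, and the capacity is $H+B$. Throughout this step $d'=H+\delta'$, and $\delta'$ is the total size of the light items.

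For $i=1,\dots,\ell-1$, starting from $\delta'=B^i$, up-lift a heavy item of size $B^i$ and then down-lift $B-1$ light items of size $B^i$. The heavy item has weight $d'$, so its coefficient is $\delta'=B^i$. For each light item, the relevant capacity is $H+\delta'+B^i<2H$. A set without heavy items has value at most $\delta'$, and a set with one heavy item has value at most $\delta'+B^i$. The latter value is attained by the last heavy item together with all light items. The coefficient is therefore $B^i$.

At the end $\delta'=c$, and the subsets of light items have all total sizes from 0 to $c$.

*Step 2.* Up-lift two heavy items of size $c$. Each has weight $d'$ and coefficient $c$.

Next, down-lift a heavy item of size $2c$. Within the capacity $2H+3c$, a set with at most one heavy item has value at most $2c$, and a set with two has value at most $3c$. The two heavy items of size $c$ and all light items attain $3c$. The coefficient is thus $2c$, and now $\delta'=3c$ and $d'=2H+3c$.

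Then up-lift a second heavy item of size $2c$. Since $z'(H+c)=c$, its coefficient is $2c$.

*Step 3.* Let $A=c+w_p$. Down-lift $p$ light items of size $A$, and one light item of size $A+w_{i+1}-w_i$ for each $i<p$. All these sizes lie in $[c,2c]$. Throughout this step $d'=2H+\delta'$, and the light items have total size $\delta'-2c$.

For an item of size $v$, the relevant capacity is $2H+\delta'+v<3H$. A set with at most one heavy item has value at most $\delta'$, and a set with two has value at most $\delta'+v$. To attain $\delta'+v$, take the two heavy items of size $2c$, all earlier items of Step 3, and light items of Step 1 of total size $v-c$. The coefficient is therefore $v$.

The numbers of rounds and variables are as stated. To find the jumps, let $1\le q\le p$. Since $qA<H<d/2$, only light items fit within the capacity $qA$. A set with at least $q$ items of Step 3 has weight at least $qA$, and equality is attained. Because the differences are nondecreasing, the largest weight of a light set with fewer than $q$ items of Step 3 is

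$$c+(q-1)A+(w_p-w_{p-q+1})=qA-w_{p-q+1}.$$

Hence $z(qA)-z(qA-1)=w_{p-q+1}$. □

*Proof of Theorem 3.* Apply Lemma 6 with $\ell=1$, $B=2G$, $p=G$ and $w_i=i$. We obtain two rounds, $4G+4$ variables and the jumps $1,\dots,G$.

Let $G_q$ denote the partial sums of the prescribed $\beta_q$. Apply Lemma 5 with $W=T_n$ to the pairs $(w,\sigma)=(G_q,T_q)$ with $G_q>0$. The positive $G_q$ are distinct, so there are at most $G$ such pairs. The piecewise linear function through the points $(T_q,G_q)$ now satisfies the hypotheses of Lemma 1. □

## 5 The Number of Distinct Ratios

Let $R(m,r)$ be the maximum number of distinct nonzero ratios in (2), over all lifted covers with at most $m$ variables and at most $r$ rounds, and over all $n$ and $b$. Let $\log^*m$ be the number of times the logarithm must be applied to $m$ to obtain a number at most 1.

**Theorem 4.** *For all $m$ and $r$,*

$$R(m,r)\le\min\Big\{2^m,\ \Big(1+\frac m{2r+2}\Big)^{2r+2}\Big\}.$$

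*There is an $\varepsilon>0$ such that, for all sufficiently large $m$,*

1. *$R(m,r)\ge(m/r)^{\varepsilon r}$ whenever $3\le r\le m/\log^3m$;*
2. *$\log R(m,m)\ge\varepsilon m/2^{\log^*m}$.*

The construction of Sect. 4 spends at least one item on each ratio. For the lower bounds we will instead encode a parabola in the subset sums of few items, and copy it into $\phi$ with a single up-lifting.

### 5.1 Prescribing Arbitrary Jumps

We need the effect of one new item on $\phi$. Distinguishing whether or not a set contains the new item gives the following rules.

Down-lifting an item of weight $\sigma$ gives the coefficient $\phi(\sigma)$ and

$$\phi_{new}(s)=\max\{\phi(s),\ \phi(s+\sigma)-\phi(\sigma)\}. \tag{6}$$

Up-lifting an item of weight $d-\tau$, where $0\le\tau<d$, gives

$$\phi_{new}(s)=\max\{\phi(s),\ z(\tau+s)-z(\tau)\}. \tag{7}$$

**Lemma 7.** *Let $w_1,\dots,w_p$ be positive integers with sum less than $2^h$, and assume that $B^\ell\ge2^{h+3}$, where $h,B,\ell$ are positive integers. There is a lifted cover with $\ell+3$ rounds and $\ell B+O(h+p)$ variables of which every $w_i$ is a jump.*

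*Proof.* We use the following consequence of (6). Suppose that $\phi(s)\le s$ on $[0,W']$ and $\phi(\sigma)=\sigma\le W'$. Then a down-lifted item of weight $\sigma$ has coefficient $\sigma$, and $\phi(s)\le\phi_{new}(s)\le s$ on $[0,W'-\sigma]$.

Let $A=2^{h+1}$ and $\tau=(h+1)A$. Let $I$ be the list consisting of $h+1$ copies of $A$ and the numbers $A+2^i$ for $i=0,\dots,h$. Every integer in $[\tau,\tau+A)$ is a subset sum of $I$. Let $W$ be the sum of the entries of $I$ plus $\tau+(p+1)A$.

The distinct entries of $I$ satisfy the hypotheses of Lemma 6. Apply that lemma, and then Lemma 5 with each jump placed at a position equal to its size. We obtain $\ell+2$ rounds, all weights exceed $W$, and $\phi(s)\le s$ on $[0,W]$ with equality at the entries of $I$.

Down-lift items with the weights in $I$. By the observation above, their coefficients equal their weights. They are the only items of weight at most $W$. Hence $z(t)\le t$ for $t\le W$, with equality on $[\tau,\tau+A)$.

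Now up-lift an item of weight $d-\tau$, which exceeds $W$. By (7), $\phi(s)\le s$ on $[0,(p+1)A]$, with equality for all $s<A$.

Finally, down-lift items of weights $v_i=2^h+w_1+\dots+w_i<A$ for $i=0,\dots,p$. Their coefficients again equal their weights. A nonempty set of weight less than $A$ consists of exactly one of these items. Thus $z(v_i)-z(v_i-1)=w_i$ for $i\ge1$, and $v_i<A<d/2$. □

### 5.2 Encoding a Parabola

A *$k$-bit squaring system* is a system of linear equations in 0-1 variables with integer data. It has $3k$ distinguished variables, which are the binary digits of a $k$-bit number $t$ and a $2k$-bit number $v$. We require that its solutions give exactly the pairs $(t,v)=(t,t^2)$ with $0\le t<2^k$. Its *length* is $\sum_l\log(1+\nu_l)$, where $\nu_l$ is the sum of the absolute values of the coefficients and the right-hand side of equation $l$.

Small systems come from the classical technique of multiplying by residues, see [9, Sect. 4.3].

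**Lemma 8.** *There are $k$-bit squaring systems with $O(k\log^2k)$ variables and length $O(k)$. There are also such systems in which the number of variables and the length are both $O(k\,2^{\log^*k})$.*

*Proof.* The *table* $\sum_iu_i=1$, $\sum_i iu_i=t$, $\sum_i i^2u_i=v$, where $0\le i<2^k$, is a squaring system with $2^k+3k$ variables and length $O(k)$.

For large $k$, let $h=\lceil2\log k\rceil$ and $q=\lceil2k/(h-1)\rceil$, so that $qh\le2k(1+2/h)$. By the prime number theorem, there are distinct primes $\pi_1,\dots,\pi_q$ between $2^{h-1}$ and $2^h$. Their product $\Pi$ satisfies $2^{2k}<\Pi<2^{qh}$. Let $e_i\in[0,\Pi)$ be congruent to 1 modulo $\pi_i$ and to 0 modulo the other primes.

Take $q$ disjoint $h$-bit squaring systems, with numbers $t^{(i)}$ and $v^{(i)}$, and add the equations

$$\sum_{i=1}^qe_it^{(i)}=t+\Pi\mu,\qquad\sum_{i=1}^qe_iv^{(i)}=v+\Pi\mu',$$

where $\mu$ and $\mu'$ are written with $2h+\lceil\log q\rceil$ binary digits.

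In any solution $v\equiv t^2$ modulo every $\pi_i$. Since both numbers lie in $[0,\Pi)$, we have $v=t^2$. Conversely, every $t$ extends to a solution by taking $t^{(i)}=t\bmod\pi_i$.

We added $O(k)$ variables and length $O(k)$. If $f$ denotes either quantity, then

$$\frac{f(k)}k\le2\Big(1+\frac2h\Big)\frac{f(h)}h+O(1).$$

Two steps of this recursion, followed by tables with $O(\log^2k)$ entries, prove the first claim. For the second, recurse until the number of bits is below a fixed constant. This takes $\log^*k+O(1)$ steps. Each step at least halves the number of bits, so the product of the factors $1+2/h$ is bounded. □

**Proposition 1.** *There is a constant $K$ with the following property. Given a $k$-bit squaring system with $p$ variables and length $L$, and positive integers $B,\ell$ with $\ell\log B\ge K(L+k+\log p)$, there is a lifted cover with $\ell+5$ rounds and at most $\ell B+K(p+L)$ variables such that $\phi(s)=s^2$ for $0\le s<2^k$.*

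*Proof.* Let $n=2^k-1$. For each distinguished variable $u$, add a new variable $u'$ and the equation $u-u'=0$. The column of a distinguished variable is now nonzero and different from every other column. Let $p'=p+3k\le2p$ be the number of variables, and add $p'$ dummy variables with zero columns. Identifying solutions with their supports, we can pad every solution to a set of exactly $p'$ indices.

We aggregate the equations in the standard way [2], with multipliers $\omega_1=1$ and $\omega_{l+1}=\omega_l(1+\nu_l)$. Call the result $\sum_iE_iu_i=E_0$. If integers $\xi_l$ satisfy $|\xi_l|\le\nu_l$ and $\sum_l\omega_l\xi_l=0$, then they all vanish, since the first nonzero one would be divisible by $1+\nu_l$. Hence the aggregated equation has the same solutions as the system, and $E_i=E_j$ only if columns $i$ and $j$ are equal. Moreover, $\sum_i|E_i|\le2^{O(L+k)}$.

Write $t=\sum_it_iu_i$ and $v=\sum_iv_iu_i$. Choose an integer $V=2^{O(L+k)}$ larger than $2^{2k}$ and $\sum_i|E_i|$. For $i=1,\dots,2p'$, define the positive integers

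$$F_i=V+E_i,\qquad\sigma_i=2VF_i+t_i,\qquad w_i=2VF_i+v_i.$$

For any index sets $X$ and $Y$, the choice of $V$ gives

$$F(X)>F(Y)\ \Longrightarrow\ \sigma(X)>\sigma(Y)+n\ \text{ and }\ w(X)>w(Y), \tag{8}$$

$$F(X)=F(Y)\ \Longleftrightarrow\ |X|=|Y|\ \text{ and }\ E(X)=E(Y). \tag{9}$$

We have $\log\sum_iw_i=O(L+k+\log p)$. For $K$ large enough we can therefore apply Lemma 7 to the $w_i$, and then Lemma 5 to the pairs $(w_i,\sigma_i)$ with $W=\sum_i\sigma_i+n$. The result has $\ell+4$ rounds and all its weights exceed $W$. Denote its function $\phi$ by $\psi$. We claim that

$$\psi(\sigma(Y)+s)\le w(Y)\qquad\text{for every index set }Y\text{ and }0\le s\le n. \tag{10}$$

By Lemma 5, it suffices to show that $\sigma_j\le\sigma(Y)+n$ implies $w_j\le w(Y)$. By (8), $F_j\le F(Y)$. If this inequality is strict, (8) gives $w_j<w(Y)$. Otherwise, (9) gives $Y=\{i\}$ with $E_i=E_j$. Then either $i=j$ or neither variable is distinguished, so $w_i=w_j$. This proves (10). In particular, $\psi(\sigma_j)=w_j$.

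Now down-lift items of weights $\sigma_1,\dots,\sigma_{2p'}$. Suppose that the items of a set $J$ have been lifted and have received the coefficients $w_i$. By (6), the current function is

$$\phi_J(s)=\max_{Y\subseteq J}\{\psi(s+\sigma(Y))-w(Y)\}.$$

For $j\notin J$, (10) applied to $Y\cup\{j\}$ gives $\phi_J(\sigma_j)\le w_j$, and $Y=\emptyset$ gives equality. By induction, every item $j$ receives the coefficient $w_j$. By (10) again, at the end $\phi(s)=0$ for $0\le s\le n$.

Let $X_0$ be a solution with $p'$ indices and $t=v=0$, and let $\tau=\sigma(X_0)$. For $0\le s\le n$, only the items just added fit within the capacity $\tau+s\le W$. By (8), sets with $F(X)>F(X_0)$ do not fit, and sets with $F(X)<F(X_0)$ have a smaller value than $X_0$. By (9), the remaining sets are exactly the solutions with $p'$ indices. These have weights $\tau+t$ and values $w(X_0)+t^2$, for $t=0,\dots,n$. Hence $z(\tau+s)=w(X_0)+s^2$.

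Up-lift one last item of weight $d-\tau$. By (7), $\phi(s)=s^2$ for $0\le s\le n$. We have used $\ell+5$ rounds and, since $k\le p$, $\ell B+O(p+L)$ variables. □

### 5.3 Counting the Ratios

*Proof of Theorem 4.* By (3), each increase of the ratio uses a different $w\ge1$ with $\Lambda(w)$ finite. The number of distinct nonzero ratios is therefore at most $\alpha(M)$.

Divide the order into the cover, at most $r$ blocks of up-liftings and at most $r+1$ blocks of down-liftings, and let $m_i$ be the block sizes. In a block of up-liftings, $\delta'$ is constant and bounds every new coefficient. In a block of down-liftings, the same holds for $\alpha(M')-\delta'$. Thus each block after the cover multiplies $\alpha(M')$ by at most $1+m_i$, and $\alpha(M)\le\prod_i(1+m_i)$. The upper bounds follow from $1+m_i\le2^{m_i}$ and from the inequality of arithmetic and geometric means.

For $3\le r\le5$, Theorem 3 with $b_q=1$ and $\beta_q=q$ gives $R(m,r)=\Omega(\sqrt m)$. This proves part 1 for these $r$ when $\varepsilon<1/10$.

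In the other cases we use Proposition 1, with $n=2^k-1$ and $b_q=1$. Lemma 1 with $g(s)=s^2$ gives $\theta_q=2q-1$, so there are $2^k-1$ distinct nonzero ratios.

For $6\le r\le m/\log^3m$, choose

$$\ell=r-5,\qquad B=\lfloor m/(2r)\rfloor,\qquad k=\lfloor2\varepsilon r\log(m/r)\rfloor.$$

Then $\ell B\le m/2$, and $\ell\log B\ge\frac1{12}r\log(m/r)$ for large $m$. The first system of Lemma 8 has $L+k+\log p=O(k)$ and $p+L=O(k\log^2k)=O(\varepsilon m)$. For a sufficiently small absolute $\varepsilon$, Proposition 1 applies and uses at most $m$ variables and $r$ rounds. Since $m/r\ge\log^3m$, we have $2^k-1\ge(m/r)^{\varepsilon r}$ for large $m$.

For part 2, choose $B=2$, $\ell=\lfloor m/4\rfloor$ and $k=\lfloor2\varepsilon m/2^{\log^*m}\rfloor$. The second system of Lemma 8 has $p+L=O(\varepsilon m)$, and the same argument applies. □

## 6 Concluding Remarks and Further Research

We determined which lifting orders of a cover keep the number of ratios bounded. With at most two rounds of up-lifting, two values of $\Lambda$ determine all continuous coefficients and at most two nonzero ratios occur. This covers the order of [8], where the single value $\Lambda(1)$ can give an invalid cut. With three rounds, any monotone pattern of rational ratios can occur, up to scaling.

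Three questions remain. The first is the exact exponent for three rounds, where Theorems 3 and 4 place $R(m,3)$ between $\Omega(\sqrt m)$ and $O(m^8)$. The second is whether $\log R(m,m)=\Theta(m)$. By Proposition 1, this would follow from squaring systems with $O(k)$ variables and length $O(k)$. The third is whether Theorem 2 extends to orders in which continuous variables are lifted between the 0-1 variables, a case that our proofs do not cover.
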